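# Value-at-Risk and Other Nonconvex Risk Measures in Inventory Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the finite horizon, single-item inventory problem with independent demands, backorders, nonnegative linear costs and a fixed ordering cost, under a nested risk criterion. Ahmed, Çakmak and Shapiro proved that base-stock and $(s,S)$ policies are optimal when the risk measures are coherent. We extend their theorems to nonconvex risk measures under conditions on the demand. Let $w_u(r)$ be the length of the shortest interval that ends at $r$ and contains the demand with probability at least $u$. For nested value-at-risk at level $u$, an $(s,S)$ policy is optimal if $w_u$ is nondecreasing in every period. Every distribution violating this condition, followed by one deterministic period, yields a counterexample. For arbitrary distortion risk measures, an $(s,S)$ policy is optimal if the demands are uniform or deterministic, and no other distribution gives this guarantee when risk neutral periods may be added. If $w_u$ is convex at the levels involved, as it is for log-concave demand, then one order-up-to level per period suffices, and without fixed cost a base-stock policy is optimal.

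**Key words:** inventory models, $(s,S)$ policy, value-at-risk, distortion risk measures, $k$-convexity, dynamic programming

## 1 Introduction

The structural theory of risk averse inventory control relies on convexity of the risk criterion. Ahmed, Çakmak and Shapiro [1] showed that the newsvendor formula, base-stock optimality and Scarf's $(s,S)$ theorem [15] remain valid for coherent risk measures [2]. Related results are known for exponential utility [5, 6] and for infinite horizon models that combine risk and ambiguity aversion [8].

Value-at-risk and its trimmed averages are not convex, but they are statistically robust in a way that law invariant coherent measures are not [9, 16]. Dynamic programming equations are available for such criteria [3, 10, 16]. The structural results for quantiles in [3, 10] use monotonicity assumptions that inventory costs do not satisfy, because both low and high demand are costly.

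For a random cost $Z$ and $u\in(0,1)$, write
$$VaR_u[Z]:=\min\{z:\ \mathbb P(Z\le z)\ge u\}.$$
Let $U\subset(0,1)$. We call a real valued function $\rho$ on a linear space of random variables *$U$-convex* if it satisfies the following two axioms.

**A1.** *Translation equivariance:* $\rho[Z+a]=\rho[Z]+a$ for all $a\in\mathbb R$.

**A2.** *Convexity relative to $U$:* If $\lambda\in[0,1]$, $Z\le(1-\lambda)Z_0+\lambda Z_1$ almost surely, and
$$VaR_u[Z]\le(1-\lambda)VaR_u[Z_0]+\lambda VaR_u[Z_1]\quad\text{for all }u\in U,$$
then $\rho[Z]\le(1-\lambda)\rho[Z_0]+\lambda\rho[Z_1]$.

Taking $\lambda=0$ shows that $\rho$ is monotone. For $U=\emptyset$ these are the axioms of a convex risk measure, and they become weaker as $U$ grows. They are modeled on comonotonic convexity [17]. The basic nonconvex examples are the distortion risk measures
$$\rho_\nu[Z]:=\int_{(0,1)}VaR_u[Z]\,\nu(du),\tag{1.1}$$
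where $\nu$ is any probability measure concentrated on $U$. Mixtures and finite valued suprema of $U$-convex measures are $U$-convex. For instance, a weighted average of the mean and $VaR_u$ is $\{u\}$-convex.

In this paper we extend Theorems 1, 3 and 5 of [1] to such measures, under conditions on the demand that are vacuous when $U=\emptyset$. The main results concern the problem with setup cost. Theorem 3 proves $(s,S)$ optimality, and Theorem 4 with its first corollary shows that the demand conditions are exact for value-at-risk and for the class of all distortion risk measures. For other individual risk measures we prove sufficiency only.

Two ingredients are not new. The step from coherent to convex risk measures is routine. Convexity of the quantiles of a convex loss under log-concave and more general distributions is classical [4, 11, 14], and Lemma 1 is that argument. It gives no information on $k$-convexity, which value-at-risk can destroy even when the demand is log-concave.

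## 2 The single period newsvendor problem

### 2.1 The models

Let $D\ge0$ be the demand. Throughout, a risk measure used with demand $D$ is assumed to be defined and finite on all Lipschitz functions of $D$.

Let $c_0,b,h,c_1\ge0$ be the unit ordering cost, backorder penalty, holding cost and salvage value, with $b+h>0$, and let $\gamma\in(0,1]$ be the discount factor. Put $\alpha:=b+\gamma c_1$ and $\beta:=h-\gamma c_1$. The newsvendor minimizes
$$\psi(x):=c_0x+\rho\big[\max\{\alpha(D-x),\,\beta(x-D)\}\big].\tag{2.1}$$

For $u\in(0,1)$ let $d_u:=VaR_u[D]$ and
$$A_u:=\{(l,r)\in\mathbb R^2:\ \mathbb P(l\le D\le r)\ge u\}.$$
This set is closed. We define the *width function* of $D$ by
$$w_u(r):=\min\{r-l:\ (l,r)\in A_u\},\qquad r\ge d_u.\tag{2.2}$$
Then $A_u=\{(l,r):r\ge d_u,\ r-l\ge w_u(r)\}$. Hence $w_u$ is lower semicontinuous, and it is convex if and only if $A_u$ is convex. If $w_u$ is nondecreasing, then intervals can be moved to the left in the following sense:
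$$(l,r)\in A_u,\ a\ge0\quad\Longrightarrow\quad\big(l-a,\ \max\{r-a,d_u\}\big)\in A_u.\tag{2.3}$$

### 2.2 Optimal solution structure

**Lemma 1** *Suppose that $\rho$ is $U$-convex and $w_u$ is convex for all $u\in U$. If $f$ is convex and Lipschitz, then $x\mapsto\rho[f(x-D)]$ is convex.*

**Proof.** By A2 it suffices to show that $q(x):=VaR_u[f(x-D)]$ is convex for each $u\in U$. If $f$ is monotone, then $q(x)=f(x-d)$, where $d=d_u$ or $d=-VaR_u[-D]$, and we are done.

Otherwise the nonempty sublevel sets of $f$ are compact intervals. Given $x_0,x_1$, each interval $J_i:=\{d:f(x_i-d)\le q(x_i)\}$ contains $D$ with probability at least $u$. Since $A_u$ is convex, so does $(1-\lambda)J_0+\lambda J_1$. For $d$ in this last interval,
$$f\big((1-\lambda)x_0+\lambda x_1-d\big)\le(1-\lambda)q(x_0)+\lambda q(x_1).$$
Thus $q$ is convex. ■

**Theorem 1** (i) *Under the assumptions of Lemma 1 on $\rho$ and $D$, there is a cdf $\bar F$, vanishing on $(-\infty,0)$, such that*
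$$\psi(x)=\rho[\alpha D]+(c_0-\alpha)x+(b+h)\int_{-\infty}^x\bar F(t)\,dt.\tag{2.4}$$

(ii) *If $\rho=VaR_u$ and $\alpha,\beta>0$, then $\psi$ is convex if and only if $w_u$ is convex.*

**Proof.** Put $Q(x):=\psi(x)-c_0x$.

(i) The function $Q$ is convex by Lemma 1, and $Q(x)=\rho[\alpha D]-\alpha x$ for $x\le0$. By A1 and monotonicity, $Q(x)-\beta x$ is nonincreasing and bounded below by $\rho[-\beta D]$. So the right derivative $Q^+(x)$ tends to $\beta$ as $x\to+\infty$. As in [1], $\bar F:=(Q^++\alpha)/(\alpha+\beta)$ is then a cdf, and integration gives (2.4).

(ii) We have $Q(x)\le z$ if and only if $(x-z/\beta,\ x+z/\alpha)\in A_u$. Thus $A_u$ is the image of the epigraph of $Q$ under an invertible linear map. ■

In case (i), if $\kappa:=(\alpha-c_0)/(b+h)$ lies in $(0,1)$, then the $\kappa$-quantile of $\bar F$ is an optimal order quantity.

### 2.3 Examples of demand distributions

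Suppose that $D$ has cdf $F$ and a density $\varphi$ that is positive and continuous on an open interval and zero elsewhere. Then $w_u$ is continuous and has slope one to the right of the support. At $r=F^{-1}(p+u)$, with $0<p<1-u$,
$$w_u'(r)=1-\frac{\varphi(F^{-1}(p+u))}{\varphi(F^{-1}(p))}.\tag{2.5}$$

*Monotonicity.* The function $w_u$ is nondecreasing exactly when the ratio in (2.5) never exceeds one. This holds for every $u$ if $\varphi$ is nonincreasing on its support, as for uniform, exponential and Pareto demand, and for gamma or Weibull demand with shape at most one. It also holds for a normal distribution with mode $m>0$ conditioned to be positive, provided $d_u\ge2m$. It fails for every $u$ if $\varphi$ tends to zero at the left end of its support, as for lognormal demand or gamma demand with shape above one.

*Convexity.* The function $w_u$ is convex exactly when the ratio in (2.5) is nonincreasing in $p$. For $u\ge1/2$ it is enough that $\varphi$ be nondecreasing below $F^{-1}(1-u)$ and nonincreasing above $F^{-1}(u)$, whatever its shape in between.

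A theorem of Borell [4] states that if $1/\varphi$ is convex on the support, then
$$\mathbb P\big(D\in(1-\lambda)J_0+\lambda J_1\big)\ge\min_{i=0,1}\mathbb P(D\in J_i)$$
for all intervals $J_0,J_1$. In that case $w_u$ is convex for every $u$. This covers all log-concave densities. It also covers lognormal densities with log-standard deviation $\sigma\le2$. Indeed, there $1/\varphi(t)=e^{g(\ln t)}$ with $g''=\sigma^{-2}$, and $(1/\varphi)''$ has the sign of $g''+g'(g'-1)\ge\sigma^{-2}-1/4$.

*Intermittent demand.* Now let $D$ be arbitrary, possibly discrete, and let $\underline d$ be the smallest point of its support. If $\mathbb P(D=\underline d)>1-u$, then $w_u(r)=r-\underline d$, which is both convex and nondecreasing. For $u=0.95$ this covers every demand that vanishes with probability above $0.05$.

## 3 The multi-period problem

### 3.1 The models

We use the nested model of [1]. The demands $D_0,\dots,D_T\ge0$ are independent, the unit costs $c_t,b_t,h_t$ and the salvage value $c_{T+1}$ are nonnegative, and every order incurs a setup cost $k\ge0$. Each risk measure $\rho_t$ is monotone and translation equivariant. We write $w_{t,u}$ for the width function of $D_t$.

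Let $\Psi_t(y):=b_t[-y]_++h_t[y]_+$, and let $\delta(v):=1$ for $v>0$ and $\delta(0):=0$. Starting from $V_{T+1}(y):=-c_{T+1}y$, the dynamic programming equations are
$$f_t:=\Psi_t+\gamma V_{t+1},\qquad Q_t(x):=\rho_t[f_t(x-D_t)],\qquad\Lambda_t(x):=c_tx+Q_t(x),\tag{3.1}$$
$$V_t(y):=-c_ty+\min_{x\ge y}\big\{k\delta(x-y)+\Lambda_t(x)\big\}.\tag{3.2}$$
Here $y$ and $x$ are the inventory levels before and after ordering. A rule is *optimal* in period $t$ if it attains the minimum in (3.2) for every $y$. A policy is optimal if all its rules are. We assume throughout that these minima are attained.

An *$(s,S)$ rule*, where $-\infty\le s\le S<\infty$, orders up to $S$ if $y<s$ and does not order otherwise. It is a *base-stock rule* if $s=S$.

Backward induction gives two elementary properties. First, all the functions in (3.1) and (3.2) are Lipschitz. Indeed, $Q_t$ inherits the Lipschitz constant of $f_t$, and $V_t(y)=\min_{v\ge0}\{k\delta(v)+c_tv+Q_t(y+v)\}$. Second,
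$$V_t\ \text{ is nonincreasing on }(-\infty,0].\tag{3.3}$$
If $V_{t+1}$ has this property, then so do $f_t$ and $Q_t$. Let $y<y'\le0$ and let $x$ be optimal at $y$. Choosing $\max\{x,y'\}$ at $y'$ then costs at most $V_t(y)$, which proves (3.3).

The minima are attained, for example, if $c_t+h_t>\gamma c_{t+1}$ for all $t$. A bound $V_{t+1}(y)\ge\text{const}-c_{t+1}[y]_+$ gives $\Lambda_t(x)\ge\text{const}+(c_t+h_t-\gamma c_{t+1})x$ for $x\ge0$. This yields attainment and, with (3.3), the corresponding bound for $V_t$.

### 3.2 Optimal policy structure

**Theorem 2** *Suppose that, for every $t$, the risk measure $\rho_t$ is $U_t$-convex and $w_{t,u}$ is convex for all $u\in U_t$. Then there are levels $S_t\in[-\infty,\infty)$ and sets $R_t\subset(-\infty,S_t)$ such that it is optimal to order up to $S_t$ when $y\in R_t$ and not to order otherwise. If $k=0$, a base-stock policy is optimal.*

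Policies of this form occur in the pricing model of [7]. The proof tracks the distance to a convex function, a device used for approximation purposes in [12].

**Proof.** Call $f$ *nearly convex* if $H-k\le f\le H$ for some convex $H$. If $f$ is Lipschitz, then so is $H$. We show by backward induction that every $V_t$ is nearly convex. This is clear for $V_{T+1}$.

If $V_{t+1}$ is nearly convex, then so is $f_t$. By Lemma 1, A1 and monotonicity, so are $Q_t$ and $\Lambda_t$. Drop the index $t$, let $G-k\le\Lambda\le G$ with $G$ convex, and put
$$R:=\Big\{y:\ \Lambda(y)>k+\inf_{x\ge y}\Lambda(x)\Big\}.\tag{3.4}$$
Outside $R$ it is optimal not to order. If $R$ is empty, then $V=Q$ and we take $S=-\infty$.

Otherwise pick $\bar y\in R$ and an optimal order-up-to level $S>\bar y$ at $\bar y$. Then
$$G(\bar y)\ge\Lambda(\bar y)>k+\Lambda(S)\ge G(S).$$
For $y<\bar y$, convexity gives $\Lambda(y)\ge G(y)-k\ge G(\bar y)-k>\Lambda(S)$. So $S$ is a global minimizer of $\Lambda$. Put $m:=\Lambda(S)$. For $S\le y\le x$ we have
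$$\Lambda(y)\le G(y)\le\max\{G(S),G(x)\}\le k+\Lambda(x).$$
Hence $R\subset(-\infty,S)$, and ordering up to $S$ is optimal on $R$. If $k=0$, it is optimal at every $y<S$.

Define $H(y):=m+k$ for $y\le S$ and $H(y):=\max\{m+k,G(y)\}$ for $y\ge S$. Since $G(S)\le m+k$, this function is convex. The function $V(y)+cy$ lies in $[m,m+k]$ for $y\le S$, and equals $\Lambda(y)\ge m$ for $y\ge S$. So it lies between $H-k$ and $H$, and $V$ is nearly convex. ■

### 3.3 The multi-period problem with setup cost

For $k>0$ the set $R_t$ in Theorem 2 need not be a half-line. Theorem 4 below shows that $(s,S)$ optimality can fail under value-at-risk with log-concave gamma demand. Different conditions are therefore needed. Let $\underline d_t$ be the smallest point of the support of $D_t$.

**Theorem 3** *Suppose that for some $\tau\in\{0,\dots,T+1\}$ the following hold.*

(i) *For $t<\tau$, $\rho_t=VaR_{u_t}$ and $w_{t,u_t}$ is nondecreasing.*

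(ii) *For $t\ge\tau$, $\rho_t$ is $U_t$-convex, and either $D_t$ is uniform on an interval or $\mathbb P(D_t=\underline d_t)>1-u$ for all $u\in U_t$.*

*Then an $(s_t,S_t)$ policy is optimal.*

The case $\tau=0$, $U_t=\emptyset$ contains the $(s,S)$ theorem of [1]. The case $\tau=T+1$ is the nested value-at-risk model.

For a function $f$ and points $y_0<y_1$, consider affine functions $\ell$ such that
$$\ell(y_0)\ge f(y_0),\qquad\ell(y_1)\ge f(y_1)+k.\tag{3.5}$$
Let $\mathcal K$ be the class of continuous $f$ for which (3.5) always implies $f\le\ell$ on $[y_0,y_1]$. These are Scarf's $k$-convex functions. Under assumption (i) this class need not be preserved. We therefore also use the larger class $\mathcal K^-$, in which the implication is required only for *nonincreasing* $\ell$. Equivalently, $f(y)+cy$ is quasi-$k$-convex in the sense of Porteus [13] for every $c\ge0$. The proof of Theorem 3 rests on two lemmas.

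**Lemma 2** *Let $q(x):=VaR_u[f(x-D)]$.*

(a) *If $w_u$ is nondecreasing and $f\in\mathcal K^-$, then $q\in\mathcal K^-$.*

(b) *If $D$ is uniform or $\mathbb P(D=\underline d)>1-u$, and $f\in\mathcal K$, then $q\in\mathcal K$.*

**Proof.** Take $x_0<x_1$, $z_0\ge q(x_0)$, $z_1\ge q(x_1)+k$ and $\lambda\in[0,1]$, with $z_0\ge z_1$ in case (a). Put $x:=(1-\lambda)x_0+\lambda x_1$ and $z:=(1-\lambda)z_0+\lambda z_1$. Consider the closed sets
$$E_0:=\{f\le z_0\},\qquad E_1:=\{f\le z_1-k\},\qquad E:=\{f\le z\}.$$
We know that $\mathbb P(x_i-D\in E_i)\ge u$ for $i=0,1$, and must show that $\mathbb P(x-D\in E)\ge u$. The assumption on $f$ gives, for $\theta\in[0,1]$,
$$f\big((1-\theta)y_0+\theta y_1\big)\le(1-\theta)z_0+\theta z_1\quad\text{if }y_0\in E_0,\ y_1\in E_1,\ y_0\le y_1.\tag{3.6}$$

(a) Here $z_0\ge z\ge z_1$. Let $m^-$ and $m^+$ be the infimum and the maximum of $E_1\cap(-\infty,x_1]$. Taking $\ell\equiv z_1$ in (3.5) shows that every point between two points of $E_1$ belongs to $E$.

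If $m^-=-\infty$, then $(-\infty,m^+]\subset E$, and we are done because
$$\mathbb P(x-D\le m^+)\ge\mathbb P(x_1-D\le m^+)\ge u.$$

Otherwise $[m^-,m^+]\subset E$ and $(x_1-m^+,\,x_1-m^-)\in A_u$. In particular $m^-\le x_1-d_u$. By (2.3) with $a=x_1-x$,
$$\mathbb P\big(\min\{m^-,x-d_u\}\le x-D\le m^+\big)\ge u.$$
It remains to show that $[x-d_u,m^-]\subset E$ when $x-d_u<m^-$.

The set $E_0$ contains a point $y_0\le x_0-d_u$. If it did not, closedness would give $\mathbb P(x_0-D\in E_0)\le\mathbb P(D\le d_u-\varepsilon)<u$ for some $\varepsilon>0$. Now $y_0<m^-$ and
$$(1-\lambda)y_0+\lambda m^-\le x-d_u.$$
So every point of $[x-d_u,m^-]$ equals $(1-\theta)y_0+\theta m^-$ for some $\theta\in[\lambda,1]$. By (3.6) it belongs to $E$.

(b) In both cases $w_u$ is nondecreasing, so by (a) we may assume that $z_0\le z\le z_1$. Then $E_0\subset E$, and (3.6) gives
$$[\,y_0,\ (1-\lambda)y_0+\lambda y_1\,]\subset E\quad\text{if }y_0\in E_0,\ y_1\in E_1,\ y_0\le y_1.\tag{3.7}$$

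Suppose first that $\mathbb P(D=\underline d)>1-u$. Then $x_1-\underline d\in E_1$. For $d\ge\underline d$ we have
$$x_0-d\le x-d\le(1-\lambda)(x_0-d)+\lambda(x_1-\underline d).$$
By (3.7), $x_0-d\in E_0$ implies $x-d\in E$, and the claim follows.

Now let $D$ be uniform. After increasing affine changes of the variables, we may assume that $x_0=0$ and that $x'-D$ is uniform on $[x',x'+1]$ for every $x'$. Thus $x=\lambda x_1$. The closed set $E_1\cap[x_1,x_1+1]$ has Lebesgue measure at least $u$, so it contains a point $y_1\ge x_1+u$. Since $(1-\lambda)y+\lambda y_1\ge x+\min\{y,u\}$, (3.7) gives
$$[\,y,\ x+\min\{y,u\}\,]\subset E\quad\text{for all }y\in E_0\text{ with }y\le x+u.\tag{3.8}$$

If $[x,x+u]\subset E$, we are done. Otherwise choose $v\in[x,x+u]\setminus E$. By (3.8), $E_0$ does not meet $[v-x,v]$. Since $v-x\le u$, (3.8) and the inclusion $E_0\subset E$ also give
$$\big(E_0\cap[0,v-x)\big)+x\ \subset\ E\cap[x,v),\qquad E_0\cap(v,1]\ \subset\ E\cap(v,x+1].$$
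The measures of the two sets on the left add up to the measure of $E_0\cap[0,1]$, which is at least $u$. The two sets on the right are disjoint, so $E\cap[x,x+1]$ has measure at least $u$. ■

The second lemma adapts Scarf's argument to the class $\mathcal K^-$.

**Lemma 3** *If $Q_t\in\mathcal K^-$, then an $(s,S)$ rule is optimal in period $t$ and $V_t\in\mathcal K^-$. If $Q_t\in\mathcal K$, then $V_t\in\mathcal K$.*

**Proof.** Drop the index $t$. Using lines of slope $-c\le0$ in (3.5), we get
$$\Lambda(y)\le\max\{\Lambda(y_0),\,k+\Lambda(y_1)\}\quad\text{for }y_0<y<y_1.\tag{3.9}$$
Let $R$ be the open set (3.4). If it is empty, then never ordering is optimal and $V=Q$.

Otherwise take any $y\in R$ and an optimal order-up-to level $S>y$ at $y$. By (3.9) with $y_1=S$, we have $\Lambda(y_0)\ge\Lambda(y)>k+\Lambda(S)$ for all $y_0<y$. So all such $y_0$ lie in $R$, and $S$ is a global minimizer of $\Lambda$. Since $S\notin R$, it follows that $R=(-\infty,s)$ with $s\le S$. Thus the $(s,S)$ rule is optimal, and $\Lambda(s)=k+\Lambda(S)$ by continuity.

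Put $L(y):=k+\Lambda(S)-cy$. Then $V=L$ on $(-\infty,s]$, $V=Q$ on $[s,\infty)$, and $V+k\ge L$ everywhere. Let $\ell$ satisfy (3.5) for $V$, and assume that $\ell$ is nonincreasing unless $Q\in\mathcal K$.

If $y_0\ge s$, then $V=Q\le\ell$ on $[y_0,y_1]$. If $y_0<s$, then $\ell\ge L$ at both $y_0$ and $y_1$, so $V\le\ell$ on $[y_0,\min\{s,y_1\}]$. When $s<y_1$, this gives $\ell(s)\ge Q(s)$, and the previous case applies to $[s,y_1]$. ■

**Proof of Theorem 3.** We argue backward from $V_{T+1}\in\mathcal K$.

Let $t\ge\tau$ and $V_{t+1}\in\mathcal K$. Then $f_t\in\mathcal K$, since $\Psi_t$ is convex and $\gamma\le1$. For $x_0<x_1$ and $x=(1-\lambda)x_0+\lambda x_1$, put
$$Z:=f_t(x-D_t),\qquad Z_0:=f_t(x_0-D_t),\qquad Z_1:=f_t(x_1-D_t)+k.$$
The pointwise inequality in A2 holds because $f_t\in\mathcal K$. The quantile inequalities hold by Lemma 2(b). Hence $Q_t\in\mathcal K$, and Lemma 3 gives an optimal $(s,S)$ rule and $V_t\in\mathcal K$.

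Now let $t<\tau$ and $V_{t+1}\in\mathcal K^-$, so that $W:=\gamma V_{t+1}\in\mathcal K^-$. We claim that $f_t\in\mathcal K^-$. Let $\ell$ be nonincreasing and satisfy (3.5) for $f_t$, and let $p$ be the chord of $\Psi_t$ over $[y_0,y_1]$. Then $\Psi_t\le p$ on this interval, and $\ell-p$ satisfies (3.5) for $W$.

If $\ell-p$ is nonincreasing, then $W\le\ell-p$, and so $f_t\le\ell$ on $[y_0,y_1]$. This case always occurs when $y_0\ge0$. Otherwise $y_0<0$ and $\ell-p$ is increasing. For $y_0\le y\le\min\{0,y_1\}$, (3.3) gives
$$W(y)\le W(y_0)\le(\ell-p)(y_0)\le(\ell-p)(y),$$
so $f_t(y)\le\ell(y)$. If $y_1>0$, we have in particular $f_t(0)\le\ell(0)$, and the first case applies to $[0,y_1]$. This proves the claim.

Lemma 2(a) now gives $Q_t\in\mathcal K^-$, and Lemma 3 completes the induction. ■

The class $\mathcal K^-$ is closed under adding constants and under suprema that are finite and continuous. So in (i) one may also take $\rho_t=\sup_{u\in U_t}\{VaR_u-a_u\}$ with constants $a_u$, provided that $w_{t,u}$ is nondecreasing for all $u\in U_t$.

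### 3.4 Necessity of the demand conditions

**Theorem 4** *Fix $u\in(0,1)$ and an arbitrary demand $D\ge0$. In each of the following cases there is a model with $\gamma=1$ in which one period has risk measure $VaR_u$ and demand $D$, the other periods are risk neutral, and no $(s,S)$ rule is optimal in period $0$.*

(i) *The function $w_u$ is not nondecreasing. Here $k>0$, there are two periods, and the second has deterministic demand.*

(ii) *The function $w_u$ is not convex. Here $k=0$ and there are two periods.*

(iii) *There are $(l,r)\in A_u$ and $a>0$ with $\mathbb P(D\ge l+a)\ge u$ and $(l+a,r+a)\notin A_u$. Here $k>0$ and there are four periods.*

Expectation and value-at-risk agree in a deterministic period, so the model in (i) is a nested value-at-risk model. Condition (i) of Theorem 3 therefore cannot be relaxed to admit any further distribution. Likewise, case (ii) shows that convexity of $w_u$ is the exact condition for the base-stock assertion of Theorem 2.

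The next lemma turns a failure of $k$-convexity into a failure of the policy. Note that $Q_t$ does not depend on $c_t$.

**Lemma 4** *Let $\gamma=1$.*

(a) *If $Q_0\notin\mathcal K^-$ and $Q_0(x)\to\infty$ as $x\to+\infty$, then for some $c_0\ge0$ no $(s,S)$ rule is optimal in period $0$.*

(b) *If $Q_1$ is not $k$-convex on $[0,\infty)$ and $Q_1(x)\to\infty$ as $x\to+\infty$, then the same conclusion holds for some $c_1\ge0$ and some risk neutral period $0$ with two-point demand.*

**Proof.** (a) There are $x_0<x<x_1$ and a line $\ell$ of slope $-\bar c\le0$ such that $\ell(x_0)\ge Q_0(x_0)$, $\ell(x_1)\ge Q_0(x_1)+k$ and $\ell(x)<Q_0(x)$. For $c\ge0$ put
$$n(c):=Q_0(x_0)-c(x-x_0),\qquad m(c):=k+\min_{x'\ge x}\{Q_0(x')+c(x'-x)\}.$$
The function $n$ decreases strictly to $-\infty$. The function $m$ is finite, nondecreasing, concave and upper semicontinuous, hence continuous. Both are at most $\ell(x)$ at $\bar c$.

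If $n(\bar c)<m(\bar c)$, take $c_0=\bar c$. Otherwise the two functions meet at some $c^*\ge\bar c$, with common value at most $\ell(x)$, and we take $c_0$ slightly above $c^*$. In either case $n(c_0)<m(c_0)<Q_0(x)$, that is,
$$\Lambda_0(x_0)<k+\min_{x'\ge x}\Lambda_0(x')<\Lambda_0(x).$$
By the second inequality, an optimal $(s,S)$ rule must order at $x$. It then also orders at $x_0$, up to $S>x$. This contradicts the first inequality.

(b) There are $0\le x_0<x_1$ and $x=(1-\lambda)x_0+\lambda x_1$, with $\lambda\in(0,1)$, such that
$$Q_1(x)>(1-\lambda)Q_1(x_0)+\lambda\big(Q_1(x_1)+k\big).\tag{3.10}$$
Take $c_1$ at least as large as the Lipschitz constant of $Q_1$, so that $V_1=Q_1$. Let $h_0=0$, and let $D_0$ equal $x_1$ with probability $\varepsilon$ and $0$ otherwise. For $x'\in[0,x_1]$,
$$Q_0(x')=(1-\varepsilon)Q_1(x')+\varepsilon Q_1(x'-x_1)+\varepsilon b_0(x_1-x').$$
The last term is affine. So for small $\varepsilon>0$, inequality (3.10) holds for $Q_0$ whatever the value of $b_0$. Now take $b_0$ so large that $Q_0(x_0)\ge Q_0(x_1)+k$. Then $Q_0\notin\mathcal K^-$. Since $Q_0$ also tends to infinity at $+\infty$, (a) applies. ■

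**Proof of Theorem 4.** In each construction every $Q_t$ tends to infinity at $+\infty$, so the minima in (3.2) are attained.

(i) Choose $r_0<r_1$ with $N:=w_u(r_0)>w_u(r_1)$, and put
$$k:=\tfrac14\big(N-w_u(r_1)\big),\qquad e:=\tfrac12(N+k).$$
By lower semicontinuity there is $r\in(r_0,r_1)$ with $w_u(r)>N-k$. Let $T=1$, $\rho_0=VaR_u$, $D_0=D$, $D_1=e$, $c_1=c_2=0$ and $b_t=h_t=1$. Then $V_1(y)=\min\{k,e-y\}$ for $y\le e$ and $V_1(y)=y-e$ for $y\ge e$. Since $e>k$,
$$f_0(y)=\begin{cases}k+|y|,&y\le e-k,\\ e,&e-k\le y\le e,\\ 2y-e,&y\ge e.\end{cases}$$
Thus $\{f_0\le e\}=[k-e,e]$ has length $N$, while $\{f_0\le z\}=[k-z,z-k]$ for $k\le z<e$. Put
$$x_0:=r_0-(e-k),\qquad x:=r-(e-k),\qquad x_1:=r_1-\tfrac12w_u(r_1).$$
Then $x_0<x<x_1$, and we have three estimates.

- Since $(r_0-N,r_0)\in A_u$, we have $Q_0(x_0)\le e$.
- Since $(r-N+k,r)\notin A_u$, we have $Q_0(x)\ge e$.
- Since $(r_1-w_u(r_1),r_1)\in A_u$, we have $Q_0(x_1)+k\le2k+\frac12w_u(r_1)=N/2<e$.

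The decreasing line through $(x_0,e)$ and $(x_1,N/2)$ shows that $Q_0\notin\mathcal K^-$. Apply Lemma 4(a).

(ii) Let $k=0$, $T=1$, $\rho_1=VaR_u$, $D_1=D$, $b_1=h_1=1$ and $c_2=0$. By Theorem 1(ii), $Q_1$ is not convex. It is $1$-Lipschitz and has slope $-1$ on $(-\infty,0]$, so it is not convex on $[0,\infty)$. Apply Lemma 4(b).

(iii) Put $N:=r-l$ and $l_1:=l+a$. Let $l_0$ be the largest number in $[l,l_1]$ with $(l_0,l_0+N)\in A_u$. Then $l_0<l_1$. Put $l':=\frac23l_0+\frac13l_1$. Since $A_u$ is closed, we can choose $k>0$ with $(l'-k,\,l'+N+k)\notin A_u$.

Let $T=3$, $c_2=c_3=c_4=0$, $\rho_1=VaR_u$, and
$$(D_1,b_1,h_1)=(D,0,0),\qquad(D_2,b_2,h_2)=(0,1,0),\qquad(D_3,b_3,h_3)=(N,0,1).$$
Then $V_3(y)=[y-N]_+$ and
$$f_1(y)=V_2(y)=\min\{k,[-y]_+\}+[y-N]_+.$$
This function vanishes on $[0,N]$, is less than $k$ only on $(-k,N+k)$, and is at most $k$ on $(-\infty,N]$. These three facts give, respectively,
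$$Q_1(l_0+N)=0,\qquad Q_1(l'+N)\ge k,\qquad Q_1(l_1+N)\le k,$$
where the last one uses $\mathbb P(D\ge l_1)\ge u$. So (3.10) holds with $\lambda=1/3$. Since $l_0+N\ge d_u\ge0$, Lemma 4(b) applies. ■

**Corollary 4.1** *Fix a demand $D\ge0$. Consider all models in which each period either is risk neutral with arbitrary demand, or has a distortion risk measure (1.1) and demand distributed as $D$. An $(s_t,S_t)$ policy is optimal in all these models if and only if $D$ is uniform on an interval or constant.*

**Proof.** Sufficiency is Theorem 3 with $\tau=0$.

For necessity, cases (i) and (iii) of Theorem 4 cannot occur for any $u$. Let $\mu$ be the distribution of $D$. For every $J=[l,r]$ and $a>0$, the exclusion of (iii) and property (2.3) give
$$\mu(J+a)\ge\min\{\mu(J),\,\mathbb P(D\ge l+a)\},\qquad\mu(J-a)\ge\min\{\mu(J),\,\mathbb P(D\le r-a)\}.\tag{3.11}$$
Suppose that $D$ is not constant, and let $O$ be the interior of the convex hull of its support. If $\mu$ had an atom, then (3.11) would make every point of $O$ an atom, which is impossible. So the cdf $F$ is continuous.

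Let $C\subset O$ be a compact interval. All sufficiently short intervals have smaller probability than both $\mathbb P(D\le\min C)$ and $\mathbb P(D\ge\max C)$. By (3.11), any two such subintervals of $C$ with equal length have equal probability. Hence $F$ is affine on $C$, and therefore on $O$. Thus $D$ is uniform. ■

Finally, some condition on the demand is needed for every distortion risk measure that is not coherent. Recall that $\rho_\nu$ is coherent exactly when $g(p):=\nu\big((1-p,1)\big)$ is concave on $[0,1]$ (see, e.g., [3]).

**Corollary 4.2** *If $g$ is not concave, then there is a two-period model with $k=0$, $\rho_0=\mathbb E$, $\rho_1=\rho_\nu$ and finitely supported demands in which no $(s,S)$ rule is optimal in period $0$.*

**Proof.** Since $g$ is bounded, it is not midpoint concave. Choose $p\ge0$ and $\varepsilon>0$ with $p+2\varepsilon\le1$ and
$$\Delta:=2g(p+\varepsilon)-g(p)-g(p+2\varepsilon)<0.$$
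Let $D_1$ take the values $4,2,0,\frac12$ with probabilities $p,\varepsilon,\varepsilon,1-p-2\varepsilon$, and let $\gamma=b_1=h_1=1$ and $c_2=0$. For $x$ near $1$, the values of $|x-D_1|$ in decreasing order are
$$4-x,\qquad1+|x-1|,\qquad1-|x-1|,\qquad x-\tfrac12.$$
So near $1$ the function $Q_1$ is an affine function plus $\Delta|x-1|$, which is not convex. Apply Lemma 4(b). ■
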